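\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\On}{\mathbf{Online}}
\newcommand{\OPT}{\mathbf{OPT}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{The Price of the Last Copy in Cost-Driven Data Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cost-driven data replication, each server faces a ski-rental choice between storing a copy and fetching it again. The servers are tied together only by the rule that some copy must always exist. We ask how much this rule costs an online algorithm that may randomize. Without predictions, it costs nothing: we give a reduction that carries ski-rental guarantees over to replication with no loss. It yields the optimal competitive ratio $\frac{e}{e-1}\approx1.582$, where the best previous ratio was $1+\frac{\sqrt2}{2}\approx1.707$. With the binary predictions of Zuo, Tang and Lee, the same method gives a consistency of $1+\frac1e\approx1.368$, below their lower bound of $\frac32$ for deterministic algorithms. The algorithm pays a constant for each misprediction, and its asymptotic robustness can be set arbitrarily close to the optimal $\frac{e}{e-1}$ without changing its consistency. In this setting the last copy does have a price, since we show that no randomized algorithm has a consistency below $\frac54$.
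\end{abstract}

\section{Introduction}
A distributed storage system has to decide where to keep a data object before it knows where the object will be read. A copy costs rent for as long as it is stored, and a read at a server with no copy costs a transfer. For one server between two reads, this is the ski-rental problem. Its optimal competitive ratio is $2$ for deterministic algorithms \cite{kmrs} and $\frac{e}{e-1}$ for randomized ones \cite{kmmo}. The servers cannot simply solve their own ski-rental problems, however, because the object is lost if they all delete it.

Zuo, Tang and Lee \cite{source} studied this replication problem with one predicted bit per request. The bit says whether the same server will be requested again within the break-even time. Their deterministic algorithm gives each copy an intended duration, and keeps the last copy to expire as a \emph{special copy}. For a parameter $\alpha\in(0,1]$, its ratio is $\frac{5+\alpha}{3}$ under correct predictions and $1+\frac1\alpha$ in general. They also proposed an adaptive variant with a target robustness of $2+\beta$. Correct bits would make an isolated server optimal, yet they proved that no deterministic replication algorithm achieves a ratio below $\frac32$ with them. For the problem without predictions, the same authors \cite{infocom} randomized the storage periods and optimized their distribution. They obtained the ratio $1+\frac{\sqrt2}{2}$, which is tight for their algorithm and is the best we know of. Later work \cite{distinct} treats deterministic algorithms for unequal storage prices.

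Storage rent has also been studied in caching, where the cache is allowed to be empty. Khare and Young \cite{ky} reduced an unbounded cache to separate ski-rental problems. For a bounded cache, their reduction adds the competitive ratio of a paging algorithm to that of ski rental. Gupta \emph{et al.} \cite{elastic} considered general maintenance costs, and Kumar \emph{et al.} \cite{linear} applied ski rental to production caches. Replication has the opposite constraint, a lower limit on the number of copies.

The bounds above all leave a gap between replication and ski rental. We ask which of these gaps are forced by the last copy, and which come from the way it is protected. Our algorithms protect it in a different way. They measure storage periods on a shared clock that stops when the \emph{expected} number of copies falls to one, and they correlate the periods so that exactly one copy is left at that moment.

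Our results are as follows, where $\lambda$ is the transfer cost and $n$ is the number of servers.
\begin{enumerate}
\item We give a lossless reduction from replication to randomized ski rental (Theorem \ref{thm:transfer}). It yields an $\frac{e}{e-1}$-competitive algorithm. More generally, for every $\rho\in[1,\frac{e}{e-1}]$, it achieves ratio $\rho$ with an additive loss of $(1-\rho\frac{e-1}{e})\lambda$ per request. Every point on this curve is optimal among guarantees that hold for all $n$ (Theorem \ref{thm:lb}).
\item With the predictions of \cite{source}, we give an algorithm with a parameter $B\ge1$ whose expected cost under $\eta$ mispredictions is at most
\[
\min\Big\{\big(1+\tfrac1e\big)\OPT+(B+2)\eta\lambda,\ \ \big(\tfrac{e}{e-1}+\tfrac{0.42}{B}\big)\OPT+0.42\,n\lambda,\ \ 2\,\OPT+0.42\,\lambda\Big\}
\]
(Theorems \ref{thm:robust} and \ref{thm:consistent}).
\item We prove that every randomized algorithm has consistency at least $\frac54$ (Theorem \ref{thm:lbcons}). We do not determine the exact optimum between $\frac54$ and $1+\frac1e$.
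\end{enumerate}

Several ingredients have precedents. Our storage periods follow the distribution of Karlin \emph{et al.} \cite{kmmo}, sometimes mixed with immediate deletion. Aging all items at a rate set by a dual solution is familiar from primal-dual caching \cite{young,bn}. Our choice of the surviving copy resembles Chao's sampling scheme \cite{chao}. Falling back to a safe rule after an observed misprediction appears in \cite[Section 8]{source} and, for paging, in \cite{guard}. The new part is the combination of the stopped clock with correlated expiry times.

\section{Problem Definition}
We use the model of \cite{source}. There are servers $s_1,\dots,s_n$ and one data object. Each copy costs $1$ per unit of time, and each transfer between servers costs $\lambda$. By rescaling time and cost, \textbf{we take $\lambda=1$ from now on}. We also write
\[
c=\frac{e}{e-1},\qquad\text{so that}\qquad \frac1c=1-\frac1e,\quad c-1=\frac1{e-1},\quad \frac1e<2-c<0.42.
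\]

Requests $r_1,\dots,r_m$ arrive at times $0<t_1<\dots<t_m$. The server $s[r_i]$ of request $r_i$ must have the object at time $t_i$, either in storage or by a transfer. The only initial copy is at $s_1$, where we place a dummy request $r_0$ at $t_0=0$. Some server must hold a copy at every moment. We denote by $\On$ and $\OPT$ the costs over $[0,t_m]$ of the online algorithm and of an optimal offline strategy.

For $0\le i<m$, the \emph{gap} of $r_i$ is the period from $t_i$ to the next request at $s[r_i]$, and $d_i$ is its length. If there is no such request, the gap is \emph{open} and $d_i=\infty$. All sums and counts of requests in the analysis range over $0\le i<m$.

In the learning-augmented setting, each $r_i$ comes with a prediction \emph{soon} (meaning $d_i\le1$) or \emph{late} (meaning $d_i>1$). Let $\eta$ be the number of wrong predictions. The adversary is oblivious, so requests and predictions are fixed before any random choice is made. As in \cite{psk}, \emph{consistency} is the worst ratio $\Ex[\On]/\OPT$ when $\eta=0$, and \emph{robustness} is the worst ratio over all predictions. A ratio is \emph{asymptotic} if it allows an additive term depending only on $n$. We display all additive terms in our upper bounds.

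\section{Algorithm Design}
A randomized ski-rental rule keeps a copy for a random period $L\ge0$, which we call a \emph{lease}. We describe the rule by its \emph{law} $G(a)=\Pr[L>a]$. Its expected cost on a gap of length $a\in[0,\infty]$ is
\[
S_G(a)=\Ex[\min\{L,a\}]+\Pr[L\le a]=\int_0^aG(u)\,du+1-G(a),
\]
whereas the offline cost is $\min\{a,1\}$. We assume that $L$ has finite mean and that $G$ is continuous on $[0,\infty)$. An atom at $L=0$ is allowed.\footnote{Multiplying $L$ by an independent uniform factor in $[1,1+\epsilon]$ removes all other atoms and raises $S_G$ by a factor of at most $1+\epsilon$.} For $1\le\rho\le c$, define
\[
G_\rho(a)=\rho\,(1-e^{a-1})\ \text{ for } a\le1,\qquad G_\rho(a)=0\ \text{ for } a>1.
\]
Integration gives
\begin{equation}\label{eq:ski}
S_{G_\rho}(a)=\rho\min\{a,1\}+1-\rho/c\qquad\text{for all }a\in[0,\infty].
\end{equation}
In particular, the classical law $G_c$ costs exactly $c\min\{a,1\}$, and $G_1$ costs $\min\{a,1\}+\frac1e$.

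The law $G_c$ uses up the whole budget on every gap, so nothing is left to pay for a special copy. We therefore split time in two. During one part, leases age and no special copy is ever needed. During the other part, leases do not age and only one copy is stored, a cost that the offline strategy must also pay.

The algorithm maintains a \emph{clock} $\sigma$ and a \emph{horizon} $\tau\ge\sigma$, which is the reading at which the clock is due to stop. Each server $s_j$ has a random expiry reading $E_j$, and its lease is \emph{live} while $E_j>\sigma$. It also has a non-random \emph{profile} $x_j$, which records the probabilities $x_j(u)=\Pr[E_j>u]$. When predictions are used, a server may also be \emph{pinned}, which forces it to keep its copy. Adapting the terms of \cite{source}, we call a copy \emph{regular} if its server is pinned or has a live lease, and \emph{special} otherwise.

\begin{algorithm}[ht]
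\caption{Replication with a Stopping Clock}\label{alg:clock}
\begin{algorithmic}[1]
\State \textbf{initially:} $\sigma\gets0$; $\tau\gets0$; $x_j\equiv0$ and $E_j\gets-\infty$ for all $j$
\State \textbf{as time passes:} advance $\sigma$ at unit speed if $\sigma<\tau$ or some server is pinned, and otherwise leave it unchanged; maintain $\tau\gets\max\{\tau,\sigma\}$
\State \textbf{on a request at $s_k$, including $r_0$:} fetch the object if $s_k$ has no copy; remove any pin from $s_k$; then either call \textsc{Lease}$(k,G)$ or pin $s_k$
\State \textbf{after each event:} if a regular copy exists, drop all special copies; otherwise keep exactly one of the existing copies
\Procedure{Lease}{$k,G$}
\State $x_k(u)\gets G(u-\sigma)$ for all $u\ge\sigma$
\State $\tau\gets\min\{u\ge\tau:\sum_jx_j(u)\le1\}$
\State \textbf{if} $E_j>\tau$ for some $j\ne k$ \textbf{then} $p\gets0$ \textbf{else} $p\gets x_k(\tau)\big/\big(1-\sum_{j\ne k}x_j(\tau)\big)$
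\State with probability $p$, draw $L$ from $G$ conditioned on $\sigma+L>\tau$; otherwise draw $L$ from $G$ conditioned on $\sigma+L\le\tau$
\State $E_k\gets\sigma+L$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:clock} leaves the choice in line 3 open. We require that this choice depend only on the requests and predictions seen so far. Hence \emph{the clock, the horizon and the profiles are not random}. We also require every call \textsc{Lease}$(k,G)$ to be \emph{monotone}, meaning that just before the call,
\begin{equation}\label{eq:mono}
G(u-\sigma)\ge x_k(u)\qquad\text{for all }u\ge\sigma .
\end{equation}
If one law is used throughout, \eqref{eq:mono} is automatic, because $G$ is non-increasing and the clock never goes back.

\begin{Proposition}\label{prop:inv}
Almost surely, Algorithm \ref{alg:clock} is well defined. It maintains the following invariants.
\begin{enumerate}
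\item[(a)] $\Pr[E_j>u]=x_j(u)$ for every $j$ and every $u\ge\sigma$.
\item[(b)] Almost surely, at most one $j$ has $E_j>\tau$.
\item[(c)] If $\sigma<\tau$, then $\sum_jx_j(\tau)=1$.
\end{enumerate}
\end{Proposition}
\begin{proof}
The invariants hold initially. The passage of time preserves them, since it changes $\tau$ only by increasing it together with $\sigma$. Pinning changes none of the variables.

Consider a call \textsc{Lease}$(k,G)$ that moves the horizon from $\tau_0$ to $\tau\ge\tau_0$. The minimum defining $\tau$ exists because the profiles are continuous and tend to $0$. If $\tau>\tau_0$, continuity gives $\sum_jx_j(\tau)=1$. If $\tau=\tau_0>\sigma$, this sum was $1$ before the call. It has not decreased, by \eqref{eq:mono}, and it is at most $1$ by the choice of $\tau$. This proves (c).

Since $\tau\ge\tau_0$, the events $\{E_j>\tau\}$ for $j\ne k$ are disjoint by (b). The probability that none occurs is therefore exactly $1-\sum_{j\ne k}x_j(\tau)$, which is at least $x_k(\tau)$. So, almost surely, $p$ is defined and lies in $[0,1]$. The new $E_k$ exceeds $\tau$ only if none of these events occurs, which proves (b).

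By the choice of $p$, we have $\Pr[E_k>\tau]=x_k(\tau)=G(\tau-\sigma)$. The two conditional distributions in line 9 are thus mixed with the weights they have under $G$, and one of weight zero is almost surely not used. Hence $L$ has law $G$. The other expiry readings are unchanged, so (a) holds.
\end{proof}

\begin{Proposition}\label{prop:two}
Almost surely, there is no special copy while the clock runs. While the clock is stopped, at most one lease is live and exactly one copy is stored.
\end{Proposition}
\begin{proof}
If the clock runs, then some server is pinned or $\sigma<\tau$. In the second case, the events $\{E_j>\tau\}$ are disjoint and their probabilities sum to $1$, so some lease is live. In both cases a regular copy exists. If the clock is stopped, there is no pin and $\sigma=\tau$, so the claim follows from Proposition \ref{prop:inv}(b) and line 4.
\end{proof}

\section{Preliminaries for Analysis}
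Let $W$ be the total time in $[0,t_m]$ during which the clock is stopped. Let $a_i$ be the amount by which the clock advances during the gap of $r_i$, with $a_i=\infty$ for an open gap. Put
\[
\mu_i=\min\{a_i,1\},\qquad D=\sum_i\min\{d_i,1\}.
\]
These quantities are not random, and $a_i\le d_i$. We bound the online and offline costs in terms of them.

\subsection{Allocation of Online Cost}
By Proposition \ref{prop:two}, the storage cost while the clock is stopped is exactly $W$. We allocate the remaining cost as follows. Request $r_i$ pays for the storage at $s[r_i]$ during the part of its gap in which the clock runs. It also pays for the transfer, if any, that serves the request ending its gap.

This leaves the transfers for the first requests at servers other than $s_1$. If $n'$ servers receive requests, counting $s_1$, there are $n'-1$ such transfers. There are also $n'-1$ open gaps, one at each of these servers except $s[r_m]$. We allocate one transfer to each request with an open gap. Writing $C_i$ for the expected cost allocated to $r_i$, we have
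\begin{equation}\label{eq:online}
\Ex[\On]=W+\sum_iC_i .
\end{equation}

\begin{Proposition}\label{prop:lease}
If $r_i$ receives a lease with law $G$, then $C_i\le S_G(a_i)$.
\end{Proposition}
\begin{proof}
While the clock runs in this gap, the server holds a copy only if its lease is live. The allocated storage is therefore at most $\min\{L,a_i\}$. A transfer is allocated only if $L\le a_i$. Now take expectations, using that $L$ has law $G$ and $a_i$ is not random.
\end{proof}

An open gap is charged its whole lease in this bound, and below it is charged its whole pin. Our results therefore remain valid if, as in \cite{source}, the regular copies left at servers other than $s[r_m]$ are paid for beyond $t_m$.

\subsection{A Lower Bound on the Optimal Cost}
\begin{Proposition}\label{prop:opt}
$\OPT\ge W+\sum_i\mu_i$ and $\OPT\ge D$.
\end{Proposition}
\begin{proof}
Any strategy pays at least $W$ for storage while the clock is stopped. In a gap that is not open, the server either holds a copy throughout, or receives a transfer after the gap starts and no later than its end. It thus pays $a_i$ for storage while the clock runs, or $1$ for a transfer. Finally, each of the $n'-1$ requested servers other than $s_1$ receives a transfer no later than its first request. These transfers account for the open gaps, which have $\mu_i=1$. No cost has been counted twice, so the first inequality holds. The same argument for a clock that never stops gives the second.
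\end{proof}

\section{Competitive Analysis without Predictions}
\begin{Theorem}\label{thm:transfer}
Let $\rho\ge1$ and $b\ge0$, and let $G$ be a law with $S_G(a)\le\rho\min\{a,1\}+b$ for all $a\in[0,\infty]$. If Algorithm \ref{alg:clock} gives every request a lease with law $G$, then
\[
\Ex[\On]\le\rho\cdot\OPT+bm .
\]
In particular, $G_\rho$ achieves $b=1-\rho/c$ for each $\rho\in[1,c]$, and $G_c$ achieves $\Ex[\On]\le\frac{e}{e-1}\OPT$.
\end{Theorem}
\begin{proof}
All calls are monotone. By \eqref{eq:online} and Propositions \ref{prop:lease} and \ref{prop:opt},
\[
\Ex[\On]\le W+\sum_i(\rho\mu_i+b)\le\rho\Big(W+\sum_i\mu_i\Big)+bm\le\rho\cdot\OPT+bm .
\]
The special cases follow from \eqref{eq:ski}.
\end{proof}

\section{Adding Predictions}
The law $G_1$ loses $\frac1e$ on every request. With correct predictions, pinning avoids this loss on gaps of length at most $1$. Each remaining gap costs the offline strategy at least $1$, which suggests a consistency of $1+\frac1e$.

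To limit the damage from wrong predictions, each server $s_k$ keeps a \emph{debt} $q_k$, initially $0$, and ignores its predictions while the debt is positive. Fix $B\ge1$. When a request at $s_k$ ends the gap of an earlier request $r_p$, we learn $d_p$ and first update the debt:
\begin{itemize}
\item if $q_k>0$, set $q_k\gets\max\{0,\,q_k-\min\{d_p,1\}\}$;
\item otherwise, if the prediction of $r_p$ was wrong, set $q_k\gets B$.
\end{itemize}
For each request $r_i$ at $s_k$, line 3 of Algorithm \ref{alg:clock} then acts according to the type of $r_i$.
\begin{itemize}
\item \textbf{Type-1:} $q_k>0$. Call \textsc{Lease}$(k,G_c)$.
\item \textbf{Type-2:} $q_k=0$ and the prediction is \emph{soon}. Pin $s_k$ until its next request or through time $t_i+1$, whichever is earlier. Leave $x_k$ and $E_k$ unchanged.
\item \textbf{Type-3:} $q_k=0$, the prediction is \emph{late}, and $x_k(\sigma)\le1/c$. Call \textsc{Lease}$(k,G_1)$.
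\item \textbf{Type-4:} $q_k=0$, the prediction is \emph{late}, and $x_k(\sigma)>1/c$. Call \textsc{Lease}$(k,G_c)$.
\end{itemize}
Type-4 delays the return from $G_c$ to $G_1$ until the call is monotone. The next proposition and the lemmas below are proved in the appendix.

\begin{Proposition}\label{prop:types}
All these calls are monotone, and the allocated costs satisfy:
\begin{itemize}
\item \textbf{Type-1/4:} $C_i\le c\mu_i$;
\item \textbf{Type-2:} $C_i=\mu_i$ if the prediction is correct, and otherwise $C_i\le2$ and $\mu_i=1$;
\item \textbf{Type-3:} $C_i\le\mu_i+\frac1e$.
\end{itemize}
\end{Proposition}

A \emph{failure} is a Type-2/3/4 request with a wrong prediction. Let $M\le\eta$ be the number of failures. The \emph{run} of a failure is the maximal block of Type-1 requests that directly follows it at its server. The \emph{weight} of a set of requests is the sum of $\min\{d_i,1\}$ over the set. The debt rule gives three facts: every Type-1 request lies in a run; every run has weight at most $B+1$; and a run followed by a Type-2/3/4 request at its server has weight at least $B$.

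\section{Robustness Analysis}
Predictions refer to real time, while our cost bounds refer to the clock. A correct \emph{late} prediction may therefore have $\mu_i$ close to $0$, and then the Type-3 bound exceeds $c\mu_i$. But this can happen only if the clock is stopped for much of the gap. We pay $W$ for stopped time and can afford $cW$, and the difference covers the excess.

\begin{Lemma}\label{lem:charge}
Let $R$ be the set of Type-3 requests with correct predictions. Then $\sum_{r_i\in R}(C_i-c\mu_i)\le(c-1)W$.
\end{Lemma}

\begin{Theorem}\label{thm:robust}
For all predictions,
\[
\Ex[\On]\le\Big(c+\frac{2-c}{B}\Big)\OPT+(2-c)n\qquad\text{and}\qquad\Ex[\On]\le2\,\OPT+(2-c).
\]
\end{Theorem}
\begin{proof}
By Proposition \ref{prop:types} and $\frac1e<2-c$, a failure has $C_i\le c\mu_i+(2-c)$. A request that is neither a failure nor in $R$ has $C_i\le c\mu_i$. Combining \eqref{eq:online}, Lemma \ref{lem:charge} and Proposition \ref{prop:opt},
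\begin{equation}\label{eq:rob}
\Ex[\On]\le c\Big(W+\sum_i\mu_i\Big)+(2-c)M\le c\cdot\OPT+(2-c)M .
\end{equation}

Group each failure with its run. The groups are disjoint, so their total weight is at most $D\le\OPT$. At each server, every group except possibly the last has weight at least $B$. Hence $M\le\OPT/B+n$.

At a server other than $s[r_m]$, the last group is either followed by a Type-2/3/4 request or contains a request with an open gap. In both cases its weight is at least $1$. Hence also $M\le\OPT+1$. Substituting these two bounds into \eqref{eq:rob} proves the theorem.
\end{proof}

\section{Consistency and the Impact of Mispredictions}
Call a Type-4 request \emph{expensive} if $(c-1)\mu_i>\frac1e$. Any other Type-4 request obeys the Type-3 bound $C_i\le\mu_i+\frac1e$. An expensive request lets its lease age enough for the server to return to $G_1$, so such requests are rare.

\begin{Lemma}\label{lem:exp}
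There are at most $M$ expensive requests.
\end{Lemma}

\begin{Theorem}\label{thm:consistent}
$\Ex[\On]\le\big(1+\frac1e\big)\OPT+(B+2)\eta$. In particular, the algorithm is $\big(1+\frac1e\big)$-consistent for every $B\ge1$.
\end{Theorem}
\begin{proof}
By \eqref{eq:online} and Proposition \ref{prop:opt}, $\Ex[\On]\le\OPT+\sum_i(C_i-\mu_i)$. We bound the sum using Proposition \ref{prop:types}.
\begin{itemize}
\item Each Type-1 request contributes at most $(c-1)\min\{d_i,1\}$, so each of the at most $M$ runs contributes at most $(c-1)(B+1)$.
\item Each failure contributes at most $1$.
\item Each expensive request contributes at most $c-1$.
\item Each correctly predicted Type-2 request contributes $0$.
\item Each remaining request has a correct \emph{late} prediction and contributes at most $\frac1e$. It has $d_i>1$, so there are at most $D\le\OPT$ such requests.
\end{itemize}
By Lemma \ref{lem:exp}, the sum is at most $\frac1e\OPT+\big(1+(c-1)(B+2)\big)M$. The coefficient of $M$ is at most $B+2$, since $(2-c)(B+2)\ge\frac3e>1$.
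\end{proof}

\section{Lower Bounds}
Both bounds in this section allow an arbitrary additive term $K(n)$. The first shows that the guarantees of the laws $G_\rho$ in Theorem \ref{thm:transfer} are optimal. It applies the usual exponential distribution for ski rental at every server.

\begin{Theorem}\label{thm:lb}
Let $\rho\ge1$ and $b\ge0$. Suppose that for every $n$, some randomized algorithm satisfies $\Ex[\On]\le\rho\cdot\OPT+bm+K(n)$ on all inputs. Then $b\ge1-\rho/c$. In particular, $b=0$ requires $\rho\ge\frac{e}{e-1}$.
\end{Theorem}
\begin{proof}
Generate requests on $(0,T)$ by independent Poisson processes of rate $1$ at the $n$ servers, and add a final request at $s_1$ at time $T$. Then $\Ex[m]=nT+1$.

Let $H_j(t)$ indicate that $s_j$ holds a copy just before time $t$. It depends only on earlier requests and on the algorithm's random choices. The expected number of requests at $s_j$ that need a transfer is therefore at least $\Ex\int_0^T(1-H_j(t))\,dt$. The expected storage cost at $s_j$ is $\Ex\int_0^TH_j(t)\,dt$. Summing over the servers gives $\Ex[\On]\ge nT$.

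An offline strategy can keep a copy at $s_1$ throughout, and at other servers store exactly over the gaps of length at most $1$. A request at another server at a time $t\ge1$ then costs $\int_0^1e^{-u}du=1/c$ in expectation, and an earlier one costs at most $1$. Thus $\Ex[\OPT]\le T+n+nT/c$, and
\[
nT\le\rho\,(T+n+nT/c)+b\,(nT+1)+K(n).
\]
Divide by $nT$, let $T\to\infty$, and then let $n\to\infty$.
\end{proof}

The same input can be given with every prediction set to \emph{late}. So the limit $c$ of the asymptotic robustness in Theorem \ref{thm:robust} is also optimal.

If the last copy could be deleted and later fetched from outside at cost $1$, following correct predictions would be optimal. The second bound shows that the last copy rules this out, even for randomized algorithms.

\begin{Theorem}\label{thm:lbcons}
For $n\ge4$, every randomized algorithm has asymptotic consistency at least $\frac54$.
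\end{Theorem}
\begin{proof}
We use four servers and rounds $k=0,\dots,N$. Round $k$ requests the two servers of a pair $P_k$, in order of index, at times $k(1+2\epsilon)$ and $k(1+2\epsilon)+\epsilon$. Let $P_0=\{s_1,s_2\}$, the first request being $r_0$. For $k\ge1$, the pair $P_k$ consists of a uniformly random member of $P_{k-1}$ and a uniformly random one of the other two servers. Given the past, each of the four servers lies in $P_k$ with probability $\frac12$. Consecutive rounds are separated by a quiet period of length $1+\epsilon$, so the prediction \emph{late} is always correct.

Offline, keep the copy at $s_1$ through round $0$. For each $k\ge1$, keep a copy at the common server of $P_{k-1}$ and $P_k$ from its request in round $k-1$ until round $k$ ends. One transfer per round suffices, so $\OPT\le N(2+3\epsilon)+1+\epsilon$.

Online, let $J\ne\emptyset$ be the set of servers holding a copy just before round $k\ge1$. Each of them either stored a copy throughout the preceding quiet period or received a transfer during it. That period therefore costs at least $|J|$. Given $J$, the round needs at least $\Ex|P_k\setminus J|\ge2-|J|/2$ transfers in expectation. The two costs add up to at least $2+|J|/2\ge\frac52$. Hence $\Ex[\On]\ge\frac52N$ for some fixed choice of the pairs. Let $N\to\infty$ and $\epsilon\to0$.
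\end{proof}

\section{Concluding Remarks}
Without predictions, keeping the last copy does not change the optimal randomized competitive ratio. With correct binary predictions, it raises the optimal ratio from $1$ to a value in $[\frac54,1+\frac1e]$. Finding this value remains open.

One may also require $k$ copies at all times, starting from $k$ initial copies with a dummy request at each. The lower bound $c$ persists, with $kT$ in place of $T$ for the permanent offline copies. For large $k$, the stopping clock nearly matches it even with independent leases.

\begin{Proposition}\label{prop:k}
If $k$ copies are required, some randomized algorithm without predictions satisfies $\Ex[\On]\le\big(c+e^{-k/12}\big)\OPT+ck$.
\end{Proposition}

Our correlated leases are specific to $k=1$. We do not know whether the ratio $c$ can be attained exactly for any fixed $k\ge2$.

\appendix
\section{Proof of Proposition \ref{prop:types}}
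\begin{proof}
Before a call, either $x_k\equiv0$, or $x_k(u)=G_\rho(u-\sigma')$ for some $\sigma'\le\sigma$ and $\rho\in\{1,c\}$. Since $G_c\ge G_1$ and both are non-increasing, every call with $G_c$ is monotone.

Consider a call with $G_1$. There is nothing to prove if $x_k$ vanishes on $[\sigma,\infty)$. Otherwise $\sigma<\sigma'+1\le\sigma+1$. On $[\sigma,\sigma'+1]$, both sides of \eqref{eq:mono} are affine functions of $e^u$, so it suffices to check the endpoints. At $u=\sigma$, the inequality is the Type-3 condition $x_k(\sigma)\le1/c=G_1(0)$. At $u=\sigma'+1$ and beyond, $x_k(u)=0$. So the call is monotone.

The bounds for Types 1, 3 and 4 now follow from Proposition \ref{prop:lease} and \eqref{eq:ski}. Let $r_i$ be of Type-2. If $d_i\le1$, the server is pinned and the clock runs throughout the gap. The next request is served locally, so $C_i=d_i=a_i=\mu_i$. If $d_i>1$, then $\mu_i=1$, because the gap is open or the clock advances by $1$ during the pin. Any earlier lease of the server has length at most $1$, so it is no longer live when the pin ends. Thus $r_i$ is allocated at most one unit of storage and one transfer.
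\end{proof}

\section{Proof of Lemma \ref{lem:charge}}
\begin{proof}
For $r_i\in R$, let $h_i=1-\mu_i\in[0,1]$. If $h_i>0$, the gap is not open and $a_i=1-h_i$. Since $d_i>1$, the clock is stopped for at least $h_i$ time during the gap. At every such moment, the lease of $r_i$ is live with probability at least $G_1(a_i)=1-e^{-h_i}$. By Proposition \ref{prop:two}, at most one lease is live at any stopped moment. Integrating over the stopped time gives
\[
\sum_{r_i\in R}h_i(1-e^{-h_i})\le W .
\]
For every $h\in[0,1]$ we have $he^{-h}\le\frac1e$, so $\frac1e=(c-1)(1-\frac1e)\le(c-1)(1-he^{-h})$. Therefore
\[
C_i-c\mu_i\le\frac1e-(c-1)(1-h_i)\le(c-1)\,h_i(1-e^{-h_i}).
\]
Summing over $R$ proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:exp}}
\begin{proof}
Call $s_k$ \emph{ready} when $x_k(\sigma)\le1/c$. Every server is ready initially. Readiness is preserved by the passage of time and by Type-2 and Type-3 requests, and a Type-4 request cannot occur at a ready server. So only a Type-1 request can end it.

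If $r_i$ is expensive, then
\[
G_c(a_i)=1-\frac{e^{\mu_i}-1}{e-1}\le1-(c-1)\mu_i<1-\frac1e=\frac1c ,
\]
so the server is ready when its next request arrives. At each server, a run must therefore precede the first expensive request, and another run must lie between any two expensive requests. There are at most $M$ runs.
\end{proof}

\section{Proof of Proposition \ref{prop:k}}
\begin{proof}
Give every request an independent lease with law $G_c$. Let $Y$ be the number of live leases, so that $\Ex[Y]=\sum_jx_j(\sigma)$. Run the clock exactly when $\Ex[Y]>3k/2$. Drop copies without live leases as long as at least $k$ copies remain. The number of stored copies is then $\max\{Y,k\}$, and the clock is again not random.

Let $\delta=e^{-k/12}$. By the Chernoff bound, a sum of independent indicators with mean $\nu$ is at most $2\nu/3$ with probability at most $e^{-\nu/18}$. Hence $\Pr[Y<k]\le\delta$ whenever $\Ex[Y]\ge3k/2$. While the clock runs, the expected number of special copies is thus at most $\delta k$. While it is stopped, add independent indicators to $Y$ to raise its mean to exactly $3k/2$. This shows that $\Ex[\max\{Y,k\}]\le3k/2+\delta k$. Allocating the other costs as in Proposition \ref{prop:lease} gives
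\[
\Ex[\On]\le\tfrac32kW+c\sum_i\mu_i+\delta k\,t_m .
\]

The proof of Proposition \ref{prop:opt} gives $\OPT\ge kW+\sum_i\mu_i-k$, where the last term accounts for the initial holders, which need no first transfer. Also $\OPT\ge k\,t_m$. Since $\frac32<c$, we obtain $\Ex[\On]\le c(\OPT+k)+\delta\cdot\OPT$.
\end{proof}

\end{document}
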